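# Polynomial-Time Verification of Deep Convolutional Networks with Arbitrary Tightness

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex relaxations make it possible to verify large neural networks, but they leave a gap between the certified bound and the true worst case. We show that for convolutional networks this gap can be made arbitrarily small in polynomial time. Consider a ReLU network on $n$-pixel images with bounded kernels, boundedly many channels and layers at each resolution, and a fully connected head of bounded size. Its weights are arbitrary, its depth may be logarithmic in $n$, and its receptive fields may cover the whole image. In time $n^{O(1/\delta^2)}$ we compute an attack and a sound upper bound that differ by a $\delta$ fraction of the semidefinite Lipschitz bound. In quasi-polynomial time, the error can instead be made a $\delta$ fraction of the output range certified by a Lagrangian relaxation. We also obtain an exact optimality test for stable locally linear attacks, in which the multiplier condition used in earlier work may fail by any constant factor. The main idea is that dual feasible multipliers control how rounding errors travel through the network. Without the convolutional geometry, no polynomial-time approximation scheme exists unless P = NP.

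## 1 INTRODUCTION

A small change to an image can alter the prediction of an accurate classifier [Szegedy et al., 2013], and the failure of an attack does not show that no such change exists. Verification algorithms address this by bounding the worst-case violation of a specification over all allowed inputs. Complete algorithms can take exponential time. Incomplete algorithms are efficient, but their bounds may be loose.

Dvijotham et al. [2019] sought an algorithm that is both scalable and tight on convolutional networks. They studied a Lagrangian relaxation and proved it exact when the optimal attack is locally linear with large enough margins. This leaves open what can be done efficiently when the relaxation is not exact, and whether tightness must be given up as images grow.

We show that, for convolutional networks, any fixed level of tightness is available in time polynomial in the image size. The multipliers of a loose relaxation define a norm in which the network is stable. We use that norm to round the activations, and then search over the rounded activations by dynamic programming.

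### 1.1 Related work

Verification is NP-hard [Katz et al., 2017], even with one hidden layer [Froese et al., 2025], and random perturbation of the parameters does not make it easy [Soltanalian, 2026]. The semidefinite relaxation of Raghunathan et al. [2018] has been scaled up by Dvijotham et al. [2019], Dathathri et al. [2020] and Chiu et al. [2026]. Zhang [2020] and Azuma et al. [2025] give further conditions for its tightness. Brown et al. [2022] give an exact but intractable convex formulation. Lipschitz global optimization [Ruan et al., 2018] reaches any accuracy, at a worst-case cost exponential in the input dimension. We know of no earlier polynomial-time approximation scheme for deep convolutional networks with unrestricted weights. Our Lipschitz certificates are those of Fazlyab et al. [2019] and Wang et al. [2022].

If receptive fields are bounded and the readout is linear, the specification is a sum of local terms. The shifting technique [Hochbaum and Maass, 1985, Baker, 1994] then applies, as it does to planar spin glasses [Bansal et al., 2009]. Downsampling breaks this argument, because receptive fields double at each stage. We use the randomly shifted quadtree of Arora [1998]. Varying the precision to remove a logarithm from the exponent is in the spirit of Kisfaludi-Bak et al. [2021]. Discretization on graphs of small treewidth yields approximately feasible points [Bienstock and Muñoz, 2018], and our stability lemma turns such points into real attacks. Approximation schemes have also been used to solve stable planar instances exactly [Angelidakis et al., 2019].

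### 1.2 Contributions

**An approximation scheme.** For convolutional networks of up to logarithmic depth, we bracket the worst-case violation to within $\delta$ times the Lipschitz bound in time $n^{O(1/\delta^2)}$ (Theorem 1).

**Tightening a Lagrangian relaxation.** For depth $K$, the error can be made $\delta$ times the range certified by the relaxation, in time $2^{O(K^3/\delta^2)}$ times a polynomial (Theorem 2). This range takes the margins of the neurons into account and can be far smaller than the Lipschitz bound.

**Exact verification beyond the relaxation.** We certify global optimality of stable attacks when the multiplier condition fails by a constant factor (Theorem 3).

## 2 PROBLEM FORMULATION AND SETUP

**Notation:** A network is a directed acyclic graph on $V=I\cup N$, with inputs $I$ and neurons $N$. Its weight matrix is $W$, where $W_{vu}=0$ unless $u$ is a parent of $v$. Inputs have no parents. For $x\in\mathbb R^V$ let $z(x)=Wx+b$. We call $x$ a *trajectory* if $x_v=\mathrm{ReLU}(z_v(x))$ for all $v\in N$. For any $y\in\mathbb R^V$, $\hat y$ denotes the trajectory with the same input as $y$. The depth $K$ is the largest number of nodes on a directed path. All data are rational, and "poly" denotes a polynomial in $n$ and their encoding length.

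**Verification problem:** Fix a nominal trajectory $\bar x$ and radii $\epsilon_v>0$. A trajectory is *feasible* if its input lies in the box $|x_v-\bar x_v|\le\epsilon_v$, $v\in I$. For a specification $\psi(x)=c^Tx+c_0$, let
$$\mathrm{OPT}=\max\{\psi(x): x\text{ is a feasible trajectory}\}.$$
The specification holds if and only if $\mathrm{OPT}\le0$.

### 2.1 Neural network architecture

The image consists of the $n=4^J$ pixels $\{0,\dots,2^J-1\}^2$. A *cell* of level $\ell\in\{0,\dots,J\}$ is one of the $4^{J-\ell}$ aligned squares of side $2^\ell$. Distances in the image are measured in $\ell_\infty$.

**Definition 2.1.** A network is *$r$-convolutional* if it has at most $r$ *dense* neurons and all its other nodes are *local*. Each local node $v$ is assigned to a cell, with level $\ell(v)$ and lower left corner $p(v)$, so that:

1. every cell holds at most $r$ nodes;
2. every parent of a local neuron $v$ is local and has level $\ell(v)$ or $\ell(v)-1$;
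3. every ancestor $u$ of a local neuron $v$ satisfies $\|p(u)-p(v)\|_\infty\le r2^{\ell(v)}$.

This covers convolutions of stride 1 or 2, $2\times2$ pooling, and residual blocks ending in a ReLU, provided the kernel size, channel count and number of layers per resolution are bounded. Condition 3 then follows by summing a geometric series. Dense neurons may read the whole network, so global average pooling and a fully connected head are allowed. Weights need not be shared.

We treat $r$ as fixed, and constants in $O(\cdot)$ depend only on $r$. Then $|V|=O(n)$, and each local node has $O(1)$ local parents and children. A path has $O(1)$ nodes at each level, so $K=O(\log n)$.

### 2.2 Dual certificates

For nonnegative multipliers $\lambda,\mu^+,\mu^-$, the Lagrangian is
$$L(x)=\psi(x)+\sum_{v\in I}\lambda_v\big(\epsilon_v^2-(x_v-\bar x_v)^2\big)+\sum_{v\in N}\big[\lambda_vx_v(z_v-x_v)+\mu_v^+(x_v-z_v)+\mu_v^-x_v\big].\tag{1}$$
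If $L\le U$ on $\mathbb R^V$, then $\mathrm{OPT}\le U$, and we call the multipliers a *Lagrangian certificate* with bound $U$. This is the relaxation of Dvijotham et al. [2019] without interval bounds on hidden neurons. The certificates built in their exactness theorems have this form.

The quadratic part of $L$ is $-Q$, where
$$Q(t)=\sum_{v\in V}\lambda_vt_v\big(t_v-(Wt)_v\big).$$
We also write
$$\|t\|_\lambda^2=\sum_{v\in V}\lambda_vt_v^2,\qquad \mathcal E(t)=\sum_{v\in I}\lambda_vt_v^2.$$

**Definition 2.2.** A vector $\lambda>0$ is *admissible* if $Q(t)\ge0$ for all $t$. It is a *Lipschitz certificate* if $Q(t)\ge(c^Tt)^2$ for all $t$. Its *Lipschitz bound* is $\Lambda=(\sum_{v\in I}\lambda_v\epsilon_v^2)^{1/2}$.

Admissibility says that $L$ is concave. A Lipschitz certificate gives $|\psi(x)-\psi(\bar x)|\le\Lambda$ for every feasible trajectory, by Lemma 4(b) below. Multipliers are part of the input to our algorithms. They may come from any solver and need not be optimal.

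There is also an explicit choice. Suppose the network has consecutive weight matrices $W_0,\dots,W_{m-1}$ and $c$ acts on the last layer. Take $a_k\ge\|W_k\|_2$ and $\pi_k=\|c\|_2^2\prod_{j\ge k}a_j^2$. Set $\lambda=\pi_0$ on the inputs and $\lambda=2\pi_k$ on layer $k\ge1$. Layer $k$ contributes at least $\pi_k\|t_k\|_2^2-\pi_{k-1}\|t_{k-1}\|_2^2$ to $Q(t)$. The sum telescopes, giving a Lipschitz certificate with
$$\Lambda=\|\epsilon\|_2\,\|c\|_2\prod_k a_k.\tag{2}$$

## 3 FROM DUAL CERTIFICATES TO TIGHT BOUNDS

Throughout this section and the next, the network is $r$-convolutional.

### 3.1 An approximation scheme

**Theorem 1.** Given a Lipschitz certificate and $\delta\in(0,1]$, a deterministic algorithm finds a feasible trajectory $x$ with
$$\psi(x)\le\mathrm{OPT}\le\psi(x)+\delta\Lambda$$
in time $2^{O(K/\delta^2)}\,\mathrm{poly}\le n^{O(1/\delta^2)}\,\mathrm{poly}$.

*Proof.* See Appendix C.1. □

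The algorithm therefore verifies the specification or produces a counterexample whenever $|\mathrm{OPT}|>\delta\Lambda$. The Lipschitz bound alone leaves an interval of length $\Lambda$. The proof also covers $\ell_2$ perturbations, with the radius of the ball replacing $\|\epsilon\|_2$ in (2).

### 3.2 Extension to Lagrangian certificates

**Theorem 2.** Suppose we are given Lagrangian certificates for $\psi$ and $-\psi$, with bounds $U_1,U_2$ and multipliers satisfying $\lambda^1+\lambda^2>0$. Let $R=U_1+U_2$ be the length of the certified range. For $\delta\in(0,1]$, a deterministic algorithm finds a feasible trajectory $x$ with
$$\psi(x)\le\mathrm{OPT}\le\psi(x)+\delta R$$
in time $2^{O(K^3/\delta^2)}\,\mathrm{poly}$.

*Proof.* See Appendix C.3. □

This time is polynomial for $K=O((\log n)^{1/3})$ and is always quasi-polynomial. If the relaxation estimates the range of $\psi$ within a constant factor, the error becomes an arbitrarily small fraction of the true range.

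The range $R$ can be much smaller than $\Lambda$. For $\psi=\mathrm{ReLU}(x-s)$ on $[-1,1]$ with $s>0$, every Lipschitz certificate has $\Lambda\ge1$. Taking $\lambda=(1/(4s),1/s)$ for $\psi$, and $\mu^-=1$ for $-\psi$, gives $R=1/(4s)$.

### 3.3 Conditions for exact verification

Let $x^*$ be a locally optimal feasible trajectory. Following Dvijotham et al. [2019], suppose its *margins of linearity* $s_v=|z_v(x^*)|$ are all positive. Let $g_v$ be the backpropagated derivative of $\psi$ with respect to $x_v$ at $x^*$. We call $x^*$ *$\tau$-stable* if every feasible trajectory satisfies
$$\psi(x)\le\psi(x^*)-\tau\sum_{v\in I}|g_v|\,|x_v-x_v^*|.\tag{3}$$
Near $x^*$ this holds with $\tau=1$. Informally, our result is:

*In a convolutional network, a stable attack can be proved optimal whatever its margins. Smaller margins only increase the cost.*

**Theorem 3.** Let $\kappa\ge1$ and $\tau\in(0,1]$. Suppose we are given $x^*$ and an admissible $\lambda$ with
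$$\lambda_v\ge\frac{|g_v|}{s_v}\quad(v\in N),\qquad\lambda_v\le\kappa\,\frac{|g_v|}{2\epsilon_v}\quad(v\in I).\tag{4}$$
In time $2^{O(K^3\kappa^2/\tau^2)}\,\mathrm{poly}$, a deterministic algorithm either proves that $\mathrm{OPT}=\psi(x^*)$ or returns a feasible trajectory violating (3).

*Proof.* See Appendix C.4. □

**Interpretation of the condition:** The certificates of Dvijotham et al. [2019] correspond to $\kappa=1$, with $\max(g_v,0)$ in place of $|g_v|$ on neurons. Our condition also charges for neurons with negative derivative, but it permits any $\kappa$. If the input derivatives are nonzero, rescaling any admissible $\lambda$ gives (4) for some $\kappa$. Since $\psi$ is piecewise linear in the input, a unique optimum satisfies (3) for some $\tau>0$.

## 4 EFFICIENT SEARCH OVER ACTIVATIONS

All three theorems come from one construction. Section 4.1 shows that vectors which nearly satisfy the network equations are close to trajectories. Section 4.2 chooses where the equations may be violated, and Section 4.3 describes the resulting search set.

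### 4.1 Stability from the multipliers

The *defects* of $y\in\mathbb R^V$ are $\xi_v=y_v-\mathrm{ReLU}(z_v(y))$ for $v\in N$. A *path weighting* is a positive vector $\gamma\in\mathbb R^N$ whose sum along every directed path is at most 1.

**Lemma 4.** Let $\lambda$ be admissible.

(a) We have $\lambda_vW_{vu}^2\le4\lambda_u$, $\|Wt\|_\lambda=O(\|t\|_\lambda)$ and $Q(t)=O(\|t\|_\lambda^2)$.

(b) If $t$ is the difference of two trajectories, then $Q(t)\le\mathcal E(t)$, $\|t\|_\lambda^2\le5K\mathcal E(t)$, and $\lambda_v(Wt)_v^2\le4\mathcal E(t)$ for every $v$.

(c) Let $\gamma$ be a path weighting, let $y$ have defects $\xi$, and put $D=\sum_{v\in N}\lambda_v\xi_v^2/\gamma_v$. Then $t=y-\hat y$ satisfies
$$Q(t)\le\sum_{v\in N}\lambda_v\big(\xi_v^2+|\xi_v|\,|(Wt)_v|\big)\le6D,\qquad\|t\|_\lambda^2\le50KD.$$

*Proof.* See Appendix A. □

The uniform weighting $\gamma_v=1/K$ loses a factor of $K$, which would make Theorem 1 quasi-polynomial. We avoid this loss by arranging that a typical path meets few neurons with large defects.

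### 4.2 Choosing the precision

Let $\sigma=2^q\ge\max(K,2)$, and fix a shift $a\in\{0,\dots,2^{J+q}-1\}^2$. The *lines of order $i$* are the horizontal and vertical lines through $a+2^i\mathbb Z^2$. A line of order $i$ is also a line of every smaller order.

For a local node $v$, let $j\in\{0,\dots,q\}$ be largest such that $p(v)$ lies within $2r2^{\ell(v)}$ of a line of order $\ell(v)+j$. Its *relative precision* is
$$\eta_v=4^{j-q}.$$
Nodes near long dividing lines are thus stored with few bits. Those with $\eta_v=1$ will be frozen at a reference value.

For a local neuron $v$, let $\bar\eta_v$ be the maximum of $\eta$ over $v$ and its parents. Let $P_v$ be the largest sum of $\bar\eta$ along a path of local neurons starting at $v$. Define
$$\gamma_v=\frac{\bar\eta_v}{2(1+P_v)^2}\quad(v\text{ local}),\qquad\gamma_v=\frac1{2r}\quad(v\text{ dense}).\tag{5}$$
Along a path, the intervals $(P_v-\bar\eta_v,P_v]$ are disjoint. The local neurons therefore contribute at most $\frac12\int_0^\infty(1+P)^{-2}\,dP=\frac12$. The dense neurons contribute at most $\frac12$, so $\gamma$ is a path weighting.

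### 4.3 A searchable approximation of all trajectories

Fix an admissible $\lambda$, a feasible reference trajectory $x^\circ$ and a number $E>0$. Let $\mathcal T_E$ be the set of feasible trajectories with $\mathcal E(x-x^\circ)\le E$.

**Theorem 5.** There is a finite set $\mathcal Y=\bigcup_a\mathcal Y_a\subset\mathbb R^V$ with the following properties.

(a) For every $x\in\mathcal T_E$, some $y\in\mathcal Y$ has $\|y-x\|_\lambda^2=O(KE/\sigma)$, with $y_v$ between $x_v^\circ$ and $x_v$ at every input.

(b) Every $y\in\mathcal Y$ satisfies $\hat y\in\mathcal T_{E+E/\sigma}$ and
$$Q(y-\hat y)=O(KE/\sigma),\qquad\|y-\hat y\|_\lambda^2=O(K^2E/\sigma).$$

(c) Each $y=x^\circ+t\in\mathcal Y$ has an explicit vector $\tilde w$ with $\|\tilde w-Wt\|_\lambda^2=O(E/\sigma^2)$. For any polynomial-time computable functions $F_v:\mathbb Q^2\to\mathbb Q$, the objective $\sum_vF_v(t_v,\tilde w_v)$ can be maximized over $\mathcal Y$ in time $2^{O(\sigma)}\,\mathrm{poly}$.

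*Proof.* See Appendix B. □

---

**Algorithm 1** Quadtree verification

**Input:** network, box, Lipschitz certificate $\lambda$, accuracy $\delta$

1. Set $x^\circ=\bar x$ and $E=\Lambda^2$. Choose a power of two $\sigma=\Theta(K/\delta^2)$.
2. For each shift $a$, compute $\eta$ and $\gamma$, and maximize $\psi$ over $\mathcal Y_a$ by dynamic programming.
3. Let $y$ be the best vector found. Compute $\hat y$ by a forward pass.
4. If $\psi(\hat y)>0$, return **Violated** and $\hat y$.
5. If $\psi(\hat y)+\delta\Lambda\le0$, return **Verified**.
6. Otherwise return the interval $[\psi(\hat y),\psi(\hat y)+\delta\Lambda]$.

---

### 4.4 Computational complexity

There are $n\sigma^2$ shifts, each with a quadtree of $O(n)$ tiles. A tile shares only $O(\sigma)$ unfrozen local nodes with the rest of the network, however large the tile is. Appendix B stores their values with $O(1)$ bits per node on average, so each table has $2^{O(\sigma)}\mathrm{poly}$ entries. For fixed $\delta$ we have $\sigma=O(\log n)$, and the total time is polynomial.

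## 5 LIMITS OF THE APPROACH

**Proposition 6.** Assume P ≠ NP, and let $\Lambda$ be given by (2).

(a) For some $\delta_0>0$, no polynomial-time algorithm achieves error $\delta_0\Lambda$ on all networks with one hidden layer and bounded fan-in and fan-out.

(b) No algorithm achieves error $\delta\Lambda$ on convolutional networks with one hidden layer in time polynomial in both the network size and $1/\delta$.

(c) For some fixed $r$, no polynomial-time algorithm estimates OPT with error below $1/2$ on $r$-convolutional networks for which interval propagation proves $0\le\psi\le1$.

*Proof.* See Appendix D. □

Part (a) shows that sparsity cannot replace the geometry, and part (b) rules out a fully polynomial scheme. Part (c) shows that, in a polynomial-time guarantee, $R$ cannot be replaced by the true range or by a range that uses interval bounds on hidden neurons.

## 6 CONCLUSIONS

For convolutional networks, any fixed tightness relative to the Lipschitz bound can be reached in time polynomial in the image size. Lagrangian multipliers also remain useful when the relaxation is not exact, since they support both tighter bounds and exact optimality tests. These are complexity results. The exponents grow with the number of channels and are too large for direct use on current models. We do not know the optimal dependence on $\delta$, or whether Theorems 2 and 3 can be made polynomial at logarithmic depth.

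# Appendix

## A STABILITY: PROOF OF LEMMA 4

**Part (a).** For an edge $u\to v$, restricting $Q$ to these two coordinates gives
$$\lambda_ut_u^2+\lambda_vt_v^2-\lambda_vW_{vu}t_ut_v\ge0.$$
The discriminant yields $\lambda_vW_{vu}^2\le4\lambda_u$. The local-to-local and dense-to-dense blocks of $W$ have $O(1)$ entries per row and column, so both are bounded in $\|\cdot\|_\lambda$. In particular, $Q(t)=O(\|t\|_\lambda^2)$ when $t$ is supported on local nodes.

For such a $t$ and a dense neuron $v$, changing $t_v$ to $(Wt)_v/2$ gives
$$0\le Q(t)-\tfrac14\lambda_v(Wt)_v^2.$$
This bounds the local-to-dense block and proves (a).

**A common estimate.** Let $x$ be a trajectory and let $y$ have defects $\xi$. Put $t=y-x$, $w=Wt$ and
$$\rho=\mathcal E(t)+\sum_{v\in N}\lambda_v\big(\xi_v^2+|\xi_v||w_v|\big).$$
At a neuron, $t_v=d_v+\xi_v$ with $d_v$ between $0$ and $w_v$. Hence
$$t_v(t_v-w_v)=d_v(d_v-w_v)+\xi_v(2d_v-w_v)+\xi_v^2\le|\xi_v||w_v|+\xi_v^2.$$
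Summing gives $Q(t)\le\rho$.

Let $B\subset N$ be an antichain, meaning that no member is an ancestor of another. Let $A$ be the set of ancestors of members of $B$, so that $A\cap B=\emptyset$. Define $t'$ to be $t$ on $A$, $w/2$ on $B$, and zero elsewhere. All parents of nodes in $A\cup B$ lie in $A$, so $Wt'=w$ on $A\cup B$. Therefore
$$0\le Q(t')\le\rho-\tfrac14\sum_{v\in B}\lambda_vw_v^2.\tag{6}$$

Now let $\gamma$ be a path weighting. We use a weighted form of the decomposition of Mirsky [1971]. Let $\Gamma_v$ be the largest $\gamma$-weight of a path ending at $v$. The intervals $(\Gamma_v-\gamma_v,\Gamma_v]$ lie in $(0,1]$, and two of them are disjoint if one neuron is an ancestor of the other. The neurons whose intervals contain a given point thus form an antichain. Integrating (6) over that point gives
$$\sum_{v\in N}\gamma_v\lambda_vw_v^2\le4\rho.\tag{7}$$
The choice $\gamma=1/K$ shows that $\|w\|_\lambda^2\le4K\rho$.

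**Part (b).** Here $\xi=0$, $\rho=\mathcal E(t)$, and $|t_v|\le|w_v|$ on neurons. The claims follow from $Q(t)\le\rho$, from $\|w\|_\lambda^2\le4K\rho$, and from (6) with $B=\{v\}$.

**Part (c).** Take $x=\hat y$, so that $\mathcal E(t)=0$. Cauchy–Schwarz and (7) give $\rho\le D+2\sqrt{D\rho}$. Hence $\rho\le(1+\sqrt2)^2D\le6D$. Finally,
$$\|t\|_\lambda^2\le2\|w\|_\lambda^2+2D\le50KD.\qquad\square$$

## B THE SEARCH SET: PROOF OF THEOREM 5

### B.1 Averaging over shifts

**Lemma 7.** Let $a$ be uniform and let $u$ be a local node. Then $\mathbb E[\eta_u]=O(1/\sigma)$. If $v$ is a local neuron equal to $u$ or a child of $u$, then $\mathbb E[\eta_u^2/\gamma_v]=O(1/\sigma)$.

*Proof.* Since $\eta_u\le\bar\eta_v$, (5) gives $\eta_u^2/\gamma_v\le2\eta_u(1+P_v)^2$.

Let $v'$ lie on a local path starting at $v$. Let $u'$ be $v'$ or one of its parents, with level $\ell'$. Then $\ell_0\le\ell'\le\ell_0+K$, where $\ell_0=\max(\ell(u)-1,0)$. Each of $u,u'$ is $v'$ or an ancestor of $v'$, and $\ell(v')\le\ell'+1$. Thus $\|p(u)-p(u')\|_\infty\le4r2^{\ell'}$. If $\eta_{u'}=4^{j-q}$, it follows that $p(u)$ lies within $6r2^{\ell'}$ of a line of order $\ell'+j$. This also holds for $u'=u$, whether or not $v$ exists.

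The binary digits of the two coordinates of $p(u)-a$ modulo $2^{J+q}$ are independent and uniform. Extend each sequence by further independent digits, and fix $k_0$ with $2^{k_0}>6r$. In one of the coordinates, the digits in positions $\ell'+k_0,\dots,\ell'+j-1$ must all be equal. If $k$ consecutive digits of that coordinate agree from position $\ell'+k_0$ upward, then
$$\eta_{u'}\le4^{k_0}\min(1,4^{k-q}).\tag{8}$$

Split each sequence, starting at position $\ell_0+k_0$, into maximal runs of equal digits. The run lengths are independent and equal $k$ with probability $2^{-k}$. To a run of length $k$ assign
$$S=\sum_{i=1}^k\min(1,4^{i-q}).$$
This is the sum of the minimum in (8) over the positions in the run. We have $S\le2\cdot4^{k-q}$ for $k\le q$, and $S\le2+k-q$ otherwise. So the first three moments of $S$ are $O(2^{-q})=O(1/\sigma)$.

Let $X$ be the sum of $S$ over the first two runs of both sequences, and let $Y$ be the sum over their next $K$ runs. A path has $O(1)$ nodes per level, so (8) gives $\eta_u=O(X)$ and $P_v=O(X+Y)$. The variables $X$ and $Y$ are independent, and
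$$\mathbb E[Y^2]=O(K/\sigma+K^2/\sigma^2)=O(1).$$
Therefore $\mathbb E[X(1+X+Y)^2]=O(1/\sigma)$, which gives both claims. □

### B.2 Tiles and their interfaces

Fix $a$. For $0\le i\le J$, a *tile* of order $i$ is a square $a+2^i(k+[0,1)^2)$, $k\in\mathbb Z^2$, that meets the image. It *owns* the local nodes with $p(v)$ in the tile and $\ell(v)\le i$.

The *scope* of a local node consists of the node and its parents. The *interface* $\partial T$ of a tile $T$ consists of the nodes that lie both in the scope of a node owned by $T$ and in the scope of a local node not owned by $T$.

Let $T$ have order $i$. We claim that every $u\in\partial T$ has level at most $i$ and lies within $2r2^{\ell(u)}$ of the boundary of $T$. Suppose $u$ is in the scopes of an owned node $v$ and an unowned node $v'$. Then $\ell(u)\le\ell(v)\le i$, and both $p(v)$ and $p(v')$ are within $2r2^{\ell(u)}$ of $p(u)$. If $p(v')\notin T$, the segment from $p(v)$ to $p(v')$ meets the boundary. Otherwise $\ell(v')>i$, which forces $\ell(u)=i$, and the distance is at most $(r+1)2^i$. This proves the claim.

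Consequently, $\partial T$ has $O(2^j)$ nodes of level $i-j$, and each satisfies
$$\eta_u\ge\min(1,4^{j-q}).\tag{9}$$

Call two cells *adjacent* if they have the same level and share a side, or if one is a quarter of the other. This graph has degree at most 9. Let $\mathcal C_T$ consist of the cells of level $i-j$, for $0\le j<q$ and $j\le i$, whose corners lie within $2r2^{i-j}$ of the boundary of $T$. There are $O(\sigma)$ of them, and they hold every interface node with $\eta_u<1$. The set $\mathcal C_T$ is connected, because it is closed under passing to the enclosing cell up to level $i$, and its level-$i$ cells form a rectangle.

### B.3 Definition of the search set

For each node, choose a power of two $h_v$ with $E/4<\lambda_vh_v^2\le E$. Let $G_v$ be the set of multiples of $h_v/(n\sigma^2)$ in $[-4h_v,4h_v]$. An *exponent map* assigns to cells integers in $\{-J,\dots,1\}$ that differ by at most one on adjacent cells. We write $e(v)$ for the exponent of the cell holding $v$.

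Let $\mathcal L_T$ be the list of vectors on $\partial T$ of the following form, for some exponent map $e$ on $\mathcal C_T$:

- $t_v=0$ if $\eta_v=1$;
- otherwise, $t_v=k_v\eta_v4^{e(v)}h_v$ for an integer $k_v$ with $|k_v|\le1/\eta_v$.

By connectivity, there are at most $(J+2)3^{O(\sigma)}$ exponent maps on $\mathcal C_T$. By (9), the number of choices of the integers $k_v$ is at most
$$\prod_{0\le j<q}\big(2\cdot4^{q-j}+1\big)^{O(2^j)}=2^{O(\sigma)}.$$
So $\mathcal L_T$ has $(J+2)2^{O(\sigma)}$ entries and can be enumerated in time $2^{O(\sigma)}\mathrm{poly}$.

For $t\in\prod_vG_v$, put $\tilde w_v=(Wt)_v$ at local nodes. At a dense neuron, round each term $W_{vu}t_u$ toward zero to a multiple of $h_v/(\sigma|V|)$, and let $\tilde w_v$ be the sum. Then $\|\tilde w-Wt\|_\lambda^2\le rE/\sigma^2$. By Lemma 4(a), each term has magnitude at most $16h_v$. The partial sums therefore take $O(\sigma|V|^2)$ values.

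For $y=x^\circ+t$, let $\tilde\xi_v=y_v-\mathrm{ReLU}(z_v(x^\circ)+\tilde w_v)$. Write $\lceil\cdot\rceil_*$ for rounding up to a multiple of $E/(\sigma|V|)$. Define $\mathcal Y_a$ to be the set of vectors $y=x^\circ+t$ such that

1. $t_v\in G_v$ for every $v$, and the input of $y$ lies in the box;
2. the restriction of $t$ to $\partial T$ belongs to $\mathcal L_T$ for every tile $T$;
3. the following two budgets hold:
$$\sum_{v\in I}\lceil\lambda_vt_v^2\rceil_*\le E+\frac E\sigma,\qquad\sum_{v\in N}\Big\lceil\frac{\lambda_v\tilde\xi_v^2}{\gamma_v}\Big\rceil_*\le\frac{C_0KE}{\sigma}.\tag{10}$$

The constant $C_0=C_0(r)$ is fixed in the next subsection.

### B.4 Proof of parts (a) and (b)

Let $x\in\mathcal T_E$ and $\Delta=x-x^\circ$. Lemma 4(b) gives $|\Delta_v|\le4h_v$ and $\sum_v(\Delta_v/h_v)^2\le20K$. For each cell $C$, define
$$e(C)=\max\Big\{-J,\ \max_u\big(\lceil\log_4(|\Delta_u|/h_u)\rceil-\mathrm{dist}(C,C_u)\big)\Big\}.$$
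Here $u$ ranges over local nodes with $\Delta_u\ne0$, $C_u$ is the cell of $u$, and distance is taken in the adjacency graph. This is an exponent map, it does not depend on $a$, and $|\Delta_v|\le4^{e(v)}h_v$ for every local $v$. Since the degree is at most 9,
$$\sum_C16^{e(C)}\le2\cdot4^J\,16^{-J}+16\sum_u(\Delta_u/h_u)^2\sum_{d\ge0}(9/16)^d=O(K).\tag{11}$$

Given $a$, define $t$ as follows. At a local node with $\eta_v=1$, set $t_v=0$. At any other local node, round $\Delta_v$ toward zero to a multiple of $\eta_v4^{e(v)}h_v$. At a dense neuron, round $\Delta_v$ toward zero to a multiple of $h_v/\sigma$.

The vector $y=x^\circ+t$ satisfies conditions 1 and 2 and the first budget. Its error $f=y-x$ obeys
$$\lambda_vf_v^2\le E\eta_v^216^{e(v)}\quad(v\text{ local}),\qquad\lambda_vf_v^2\le E/\sigma^2\quad(v\text{ dense}).$$

Because $x$ is a trajectory, the defects of $y$ satisfy $|\xi_v|\le|f_v|+|(Wf)_v|$. At a local neuron, Lemma 4(a) bounds $\lambda_v\xi_v^2$ by a constant times the sum of $\lambda_uf_u^2$ over the scope of $v$. The same lemma shows that the dense neurons contribute $O(\|f\|_\lambda^2+E/\sigma^2)$ to $\sum_v\lambda_v\tilde\xi_v^2/\gamma_v$. Lemma 7 and (11) now give
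$$\mathbb E_a\Big[\|f\|_\lambda^2+\sum_{v\in N}\frac{\lambda_v\tilde\xi_v^2}{\gamma_v}\Big]=O(KE/\sigma).$$
Some shift attains this bound. Rounding up in (10) adds at most $E/\sigma$, so $y\in\mathcal Y_a$ for a sufficiently large $C_0$. This proves (a).

Conversely, let $y\in\mathcal Y_a$. The first budget gives $\hat y\in\mathcal T_{E+E/\sigma}$. We have $\tilde\xi_v=\xi_v$ at local neurons and $|\tilde\xi_v-\xi_v|\le h_v/\sigma$ at dense ones. The second budget therefore gives $D=O(KE/\sigma)$, and Lemma 4(c) proves (b).

### B.5 Proof of part (c)

Fix $a$. For each tile $T$, build a table indexed by

- an entry of $\mathcal L_T$;
- the contributions of the nodes owned by $T$ to the two budgets;
- their contributions to $\tilde w_v$ for each dense neuron $v$.

An entry stores the largest sum of $F_v$ over owned nodes. The maximum is over assignments to their scopes that agree with the index and satisfy conditions 1 and 2 within $T$. Each table has $2^{O(\sigma)}\mathrm{poly}$ entries.

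A tile of order $i$ owns the nodes owned by its at most four children, together with at most $r$ new nodes of level $i$. To fill its table, enumerate one entry from each child and grid values for the $O(1)$ nodes in the new scopes. Check agreement on shared nodes, check conditions 1 and 2, and add the objectives and counters. Discard any combination that exceeds a budget.

This recursion is correct for two reasons. A node used by one child and also by another child or a new scope lies in the first child's interface. Also, every node of $\partial T$ lies in a child's interface or in a new scope.

Finally, combine the at most four tiles of order $J$ in the same way. Enumerate the values of the dense neurons, add their terms and check (10). Backtracking recovers a maximizer. There are $O(n)$ tiles and $n\sigma^2$ shifts, so the total time is $2^{O(\sigma)}\mathrm{poly}$. □

## C PROOFS OF THE MAIN RESULTS

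### C.1 Proof of Theorem 1

Take $x^\circ=\bar x$ and $E=\Lambda^2$, so that $\mathcal T_E$ contains every feasible trajectory. Let $y$ maximize $\psi$ over $\mathcal Y$. We have $|c^Tt|\le\sqrt{Q(t)}=O(\|t\|_\lambda)$. Parts (a) and (b) of Theorem 5 give, in turn,
$$\mathrm{OPT}\le\psi(y)+O\big(\Lambda\sqrt{K/\sigma}\big)\le\psi(\hat y)+O\big(\Lambda\sqrt{K/\sigma}\big).$$
Choose $\sigma=\Theta(K/\delta^2)$ with a sufficiently large constant, and return $\hat y$. □

For an $\ell_2$ ball of radius $\varrho$, take $\lambda_v=\lambda_0$ on all inputs, $E=\Lambda^2=\lambda_0\varrho^2$, and a box containing the ball. Multiply the input perturbation of $\hat y$ by $\sigma/(\sigma+1)$. This puts it in the ball and, by Lemma 4(b), changes $\psi$ by at most $\Lambda/\sigma$.

### C.2 Objectives with quadratic growth

For a trajectory $x=x^\circ+t$, write $F(x)=\sum_vF_v(t_v,(Wt)_v)$. Call $F$ *tame* if there are $\beta_v\ge0$ with $\sum_v\beta_v^2/\lambda_v=O(KE)$ such that
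$$|F_v(t,w)-F_v(t',w')|\le\Big(\beta_v+O(\lambda_v)\big(|t|+|w|+|t'|+|w'|\big)\Big)\big(|t-t'|+|w-w'|\big).$$

**Lemma 8.** If $F$ is tame, the maximizer $y$ from Theorem 5(c) satisfies
$$F(\hat y)\ge\max_{x\in\mathcal T_E}F(x)-O\big(K^{3/2}E/\sqrt\sigma\big).$$
The same holds after adding input terms $g_vt_v$ that are each nonpositive throughout the box.

*Proof.* We make two comparisons: a maximizing $x\in\mathcal T_E$ with its approximation from Theorem 5(a), and $y$ with $\hat y$. In both, Theorem 5 and Lemma 4(a) show that the arguments of $F$ differ by $O(K\sqrt{E/\sigma})$ in $\|\cdot\|_\lambda$. By Lemma 4(b) and $\sigma\ge K$, the arguments themselves have norm $O(\sqrt{KE})$. Cauchy–Schwarz bounds each change in the objective by $O(K^{3/2}E/\sqrt\sigma)$.

The additional input terms do not decrease when $x$ is rounded toward $x^\circ$, and they agree at $y$ and $\hat y$. □

### C.3 Proof of Theorem 2

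Let $L_1,L_2$ be the two Lagrangians, and let $\lambda,\mu^\pm$ be the sums of their multipliers. Both Lagrangians are bounded above, so their forms $Q_1,Q_2$ are nonnegative and $\lambda$ is admissible. Put $\bar z=z(\bar x)$, $s_v=|\bar z_v|$, $\mu_v=\mu_v^++\mu_v^-$ and
$$M_v(z)=\mu_v^+\,\mathrm{ReLU}(-z)+\mu_v^-\,\mathrm{ReLU}(z).$$
For any $y$ with nominal input and defects $\xi$, expanding (1) gives
$$R\ge(L_1+L_2)(y)=\sum_{v\in I}\lambda_v\epsilon_v^2+\sum_{v\in N}\Big[M_v(z_v)+(\mu_v-\lambda_v|z_v|)\xi_v-\lambda_v\xi_v^2\Big],\tag{12}$$
where $z=z(y)$. Taking $y=\bar x$ shows that $\sum_{v\in I}\lambda_v\epsilon_v^2\le R$ and $\sum_vM_v(\bar z_v)\le R$. With $x^\circ=\bar x$ and $E=R$, the set $\mathcal T_E$ therefore contains every feasible trajectory. It remains to write $\psi$ in tame form.

**The slopes of $M_v$.** Let $\alpha_v=\max(\mu_v-\lambda_vs_v,0)$ and $A=\sum_v\alpha_v^2/\lambda_v$. By a forward pass, construct $y$ with nominal input and defects $\xi_v=\alpha_v/(12K\lambda_v)$. Put $w=W(y-\bar x)$, so that $|z_v(y)|\le s_v+|w_v|$. Then (12) and Lemma 4(c), applied with $\gamma=1/K$, give
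$$R\ge\frac A{12K}-\sum_v\lambda_v\big(\xi_v^2+\xi_v|w_v|\big)\ge\frac A{12K}-\frac{6KA}{144K^2}=\frac A{24K}.$$

Let $m_v=\mu_v^-$ if $\bar z_v\ge0$, and $m_v=\mu_v^+$ otherwise. Then $\sum_vm_vs_v\le R$ and $m_v\le\lambda_vs_v+\alpha_v$. Multiplying the latter by $m_v/\lambda_v$ and using $2m_v\alpha_v\le m_v^2+\alpha_v^2$ gives
$$\sum_vm_v^2/\lambda_v\le2R+A=O(KR).$$

On the nominal side of the kink, $M_v$ has slope of magnitude $m_v$. At a point $\bar z_v+w$ on the other side, we have $|w|\ge s_v$, so the magnitude of the slope is at most $\mu_v\le\alpha_v+\lambda_v|w|$. Thus $\sum_vM_v(\bar z_v+w_v)$ is tame. So is the corresponding sum of functions $M_v^1$ for the first certificate, whose multipliers are no larger.

**The remaining terms.** Let $d=\nabla L_1(\bar x)$. For all $t$,
$$d^Tt-Q_1(t)\le U_1-L_1(\bar x)\le U_1-\psi(\bar x)\le R.$$
Optimizing over the scale of $t$ gives $(d^Tt)^2\le4RQ_1(t)=O(R\|t\|_\lambda^2)$. Hence $\sum_vd_v^2/\lambda_v=O(R)$.

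For a trajectory $x=\bar x+t$ with $w=Wt$, (1) gives
$$\psi(x)=\text{constant}+d^Tt-\sum_{v\in N}\Big[\lambda_v^1t_v(t_v-w_v)+M_v^1(\bar z_v+w_v)\Big].$$
This expression is tame. Lemma 8 with $\sigma=\Theta(K^3/\delta^2)$ completes the proof. □

### C.4 Proof of Theorem 3

Take $x^\circ=x^*$, and define
$$\phi_v(w)=\mathrm{ReLU}\big(-\mathrm{sgn}(z_v(x^*))\,w-s_v\big).$$
For a trajectory $x=x^*+t$ with $w=Wt$, each neuron satisfies $t_v=\mathbf 1[z_v(x^*)>0]\,w_v+\phi_v(w_v)$. Backpropagating through these equations gives
$$\psi(x)-\psi(x^*)=\sum_{v\in I}g_vt_v+\sum_{v\in N}g_v\phi_v(w_v).\tag{13}$$
By local optimality, $g_vt_v\le0$ throughout the box for each input $v$. The function $\phi_v$ is 1-Lipschitz and vanishes for $|w|\le s_v$. By (4), the slope of $g_v\phi_v$ at $w$ therefore has magnitude at most $\lambda_v|w|$.

Put $\theta=\tau/\kappa$. For every $E>0$, Lemma 8 applies to
$$F(x)=\psi(x)-\psi(x^*)+\theta\,\mathcal E(x-x^*).$$
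With $\sigma=\Theta(K^3/\theta^2)$, it gives a feasible trajectory $x_E$ such that
$$\max_{x\in\mathcal T_E}F(x)\le F(x_E)+\theta E/2.$$

Suppose $F(x_E)>0$. Since $|t_v|\le2\epsilon_v$ on inputs, (4) gives $\mathcal E(t)\le\kappa\sum_{v\in I}|g_v||t_v|$. So $x_E$ violates (3), and we return it.

Suppose instead that $F(x_E)\le0$. Then every feasible trajectory with $E/2\le\mathcal E(x-x^*)\le E$ satisfies $\psi(x)\le\psi(x^*)$.

Start with $E=4\sum_{v\in I}\lambda_v\epsilon_v^2$, and halve $E$ until it is at most $E_0=\min_{v\in N}\lambda_vs_v^2/4$. This takes polynomially many rounds. If none returns a violation, only trajectories with $\mathcal E(t)\le E_0$ remain. For these, Lemma 4(b) gives $|w_v|\le s_v$ at every neuron, so (13) is nonpositive. Hence $\mathrm{OPT}=\psi(x^*)$. □

## D PROOF OF PROPOSITION 6

We use the standard encoding of cuts (see, for example, Soltanalian [2026]). For a graph with edge weights $\omega_{ij}\in\{-1,0,1\}$, take inputs in $[0,1]$ and
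$$\psi=\sum_{ij}\omega_{ij}\big(\mathrm{ReLU}(x_i-x_j)+\mathrm{ReLU}(x_j-x_i)\big).$$
Thresholding all inputs at one uniformly random level preserves $\psi$ in expectation. So OPT is the maximum weight of a cut. For a graph of bounded degree on $m$ vertices, (2) gives $\Lambda=O(m)$.

(a) Unweighted maximum cut on cubic graphs is NP-hard to approximate within some constant factor [Alimonti and Kann, 2000]. Its optimum is at least $3m/4$. An error of $\delta_0\Lambda$ would give an approximation ratio of $1-O(\delta_0)$, which is impossible for small $\delta_0$.

(b) Finding the Ising ground-state energy, equivalently the maximum cut, is NP-hard on two-level grids with weights in $\{-1,0,1\}$ [Barahona, 1982]. Treat the two levels as input channels. The hidden layer is then a convolution with $2\times2$ difference filters, and the edge weights enter only through $c$. Since OPT is an integer, taking $\delta<1/(2\Lambda)$ would determine it.

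(c) To the network in (b), append the dense neurons $y_1=\mathrm{ReLU}(k-\psi)$ and $y_2=\mathrm{ReLU}(1-y_1)$, where $k$ is an integer. Use $y_2$ as the specification. Interval propagation gives $0\le y_2\le1$. The maximum of $y_2$ is 1 if some cut has weight at least $k$, and 0 otherwise. □
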